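# Generic second order conditions in composite semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Gaussian perturbations of semi-infinite problems whose objective and constraints are convex functions of nonlinear mappings. In a separable Banach space, a Gaussian linear perturbation of the objective almost surely gives every local minimum quadratic growth in the covariance seminorm. On bounded sets, the growth constant obeys a sharp dimension-free probability bound. This bound yields Alexandrov's theorem for continuous convex functions along the Cameron–Martin space. We then assume a Hilbert decision space, twice continuously differentiable inner mappings, and a Gårding condition, which is automatic in finite dimensions. Under independent nondegenerate Gaussian perturbations of the objective and the right hand side, the second order necessary conditions are almost surely sufficient. The multiplier measure is unique and, in its covariance norm, stable under Cameron–Martin changes of the right hand side. No constraint qualification or semialgebraic structure is assumed. The results apply to the utility functions associated with stochastic dominance constraints.

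**Keywords:** semi-infinite optimization, composite optimization, second order conditions, generic properties, Gaussian measures, stochastic dominance.

## 1. Introduction

Throughout the paper, $\mathscr X$, $\mathscr Y$ and $\mathscr Z$ are separable Banach spaces, $T$ is a compact metric space, and $X_0\subset\mathscr X$ is nonempty, closed and convex. The mappings $F:\mathscr X\to\mathscr Z$, $H:\mathscr X\to\mathscr Y$, $\varphi:\mathscr Z\to\mathbb R$ and $G:\mathscr Y\times T\to\mathbb R$ are continuous. The functions $\varphi$ and $G(\cdot,t)$ are convex, and $G(\cdot,t)$ has a Lipschitz constant $\varkappa$ independent of $t$. For $v\in\mathscr X^*$ and $p=(z,y,b)$ in $\mathscr P=\mathscr Z\times\mathscr Y\times\mathscr C(T)$ we study the problem

$$\min\ \varphi(F(x)+z)-\langle v,x\rangle \tag{1}$$

$$\text{s.t. }\ G(H(x)+y,t)\le b(t)\quad\text{for all } t\in T, \tag{2}$$

$$x\in X_0. \tag{3}$$

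We write $f$ for the function equal to the objective on the feasible set and to $+\infty$ elsewhere.

For $v=0$ and $p=0$ this is the problem of Dentcheva and Ruszczyński (2007), who sought necessary and sufficient conditions of optimality. Under a constraint qualification, they obtained both for affine $F$ and $H$, and necessary conditions for smooth $F$ and $H$. Their guiding example is the stochastic dominance constraint of Dentcheva and Ruszczyński (2003), whose multiplier is a utility function. Three questions remain in the nonconvex case. Which stationary points are local minima? Is the multiplier determined by the solution? How do both react to a change of the data?

Our aim is to answer these questions for almost all $(v,p)$ with respect to Gaussian measures, which may be concentrated arbitrarily close to the origin. We make no claim about any prescribed value of $(v,p)$.

Section 2 needs no further assumptions on the problem. We prove that almost surely every local minimum has quadratic growth in the covariance seminorm of $v$, and we bound the growth constant on bounded sets. We deduce that a continuous convex function on a separable Banach space has, almost everywhere, a second order Fréchet expansion along the Cameron–Martin space.

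In Section 3, $\mathscr X$ is a Hilbert space, $F$ and $H$ are of class $C^2$, a Gårding condition holds, and $v$ and $b$ are independent and nondegenerate. Almost surely, the first and second order necessary conditions then characterize the local minima and imply quadratic growth in norm. Every stationary point has a unique multiplier measure, and the two satisfy a pointwise Lipschitz estimate in the norms given by the perturbation. The Gårding condition cannot be omitted. Section 4 treats dominance constraints.

Second order conditions for infinitely many constraints contain a curvature term (Kawasaki, 1988; Ioffe, 1991; Bonnans and Shapiro, 2000; Christof and Wachsmuth, 2018). Even in their no-gap form, the necessary condition is a weak inequality and the sufficient one is strict. Spingarn and Rockafellar (1979) showed that this difference generically disappears in smooth nonlinear programming. Generic results are also known for conic and convex problems (Pataki and Tunçel, 2001; Bolte et al., 2011), lower-$C^2$ functions (Drusvyatskiy and Lewis, 2011), and smooth semi-infinite problems (Günzel et al., 2008). The closest work is Drusvyatskiy et al. (2016), on semialgebraic composite problems. All of these generic results are finite dimensional.

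In infinite dimensions, the theorem of Smale (1965) requires smooth Fredholm mappings. The principles of Stegall (1978) and of Kim and Pollard (1990) give unique minimizers, but no rate of growth.

The difficulty is that neither usual tool is available. Expected values are not semialgebraic in general, and the direct analogue of Alexandrov's theorem is false in Hilbert space (Borwein and Noll, 1994).

## 2. Quadratic growth. The general case

All Gaussian vectors are centered and take values in separable Banach spaces. For $v$, this space is a closed subspace of $\mathscr X^*$. The Cameron–Martin space of a Gaussian vector $g$ is denoted by $E_g$ and its Hilbert norm by $|\cdot|$. We call $g$ *nondegenerate* if $E_g$ is dense. The *covariance seminorm* of a continuous linear functional $\xi$ is

$$\|\xi\|_g=\big(\mathbb E\langle \xi,g\rangle^2\big)^{1/2}=\sup\{\langle\xi,k\rangle : k\in E_g,\ |k|\le1\}.$$

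We use the following facts (see Bogachev, 1998, and, for the third, Phelps, 1978).

* **(G1)** For an orthonormal basis $(e_i)$ of $E_g$ we have $g=\sum_i\gamma_ie_i$, almost surely and in mean square, with independent standard normal $\gamma_i$.
* **(G2)** Let $L\subset E_g$ be a finite dimensional subspace. A universally measurable set is null for the law of $g$ if and only if it almost surely meets $g+L$ in a Lebesgue null set.
* **(G3)** A Lipschitz mapping of a separable Hilbert space into itself is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure.

Continuous images of Borel sets in Polish spaces are universally measurable. We also use two finite dimensional theorems (Evans and Gariepy, 1992). By Alexandrov's theorem, a convex function on $\mathbb R^n$ has a second order expansion almost everywhere. By the area formula, a Lipschitz mapping of $\mathbb R^n$ into itself has countable fibers over almost all points. It maps null sets, and the set where its Jacobian vanishes, to null sets.

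Let $(v,\tilde v)$ be a Gaussian vector in $\mathscr X^*\times\mathscr X^*$ such that the bilinear form

$$a(x,x')=\mathbb E\,\langle v,x\rangle\langle\tilde v,x'\rangle$$

is symmetric and nonnegative definite. Put $a(x)=a(x,x)$. The basic case is $\tilde v=v$, in which $a(x)=\|x\|_v^2$.

**Theorem 1** *Let $S\subset\mathscr X$ be nonempty and bounded, and let $\psi:S\to\mathbb R$ be any function bounded from below. Put $\psi_v=\psi-\langle v,\cdot\rangle$ and*

$$W=\mathbb E\sup_{x\in S}\langle\tilde v,x\rangle,\qquad \sigma^2=\sup_{x\in S}\mathbb E\langle\tilde v,x\rangle^2 .$$

*For every $c>0$, with probability at least $\exp(-cW-c^2\sigma^2/2)$, we have*

$$(1-\beta)\psi_v(x)+\beta\psi_v(x')-\inf_S\psi_v\ \ge\ \frac c2\,\beta(1-\beta)\,a(x-x') \tag{4}$$

*for all $x,x'\in S$ and $\beta\in[0,1]$. On this event, every minimizer $\hat x$ of $\psi_v$ satisfies*

$$\psi_v(x)\ge\psi_v(\hat x)+\frac c2\,a(x-\hat x),\qquad x\in S. \tag{5}$$

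*Proof.* Choose $x_1,x_2,\dots$ so that the points $(x_j,\psi(x_j))$ are dense in the graph of $\psi$. Fix $n$. For $i,j\le n$ put $\xi_j=\langle v,x_j\rangle$, $\eta_j=\langle\tilde v,x_j\rangle$, $\sigma_j^2=\mathbb E\eta_j^2$ and $a_{ij}=a(x_i,x_j)$.

For $s\in\mathbb R^n$, let $I(s)$ be the smallest index $j$ minimizing $\psi(x_j)-s_j-\frac c2a_{jj}$. Consider the events

$$A_i=\big\{I\big((\xi_j-ca_{ij})_{j\le n}\big)=i\big\},\qquad i\le n.$$

Rearranging the inequalities that define $A_i$, we see that on this event

$$\psi_v(x_j)-\psi_v(x_i)\ge\frac c2\,a(x_j-x_i),\qquad j\le n, \tag{6}$$

with strict inequality for $j<i$. Since $a(\cdot)\ge0$, the events $A_i$ are disjoint.

Multiplying the probability by the density $\exp(-c\eta_i-c^2\sigma_i^2/2)$ shifts the mean of $\xi_j$ to $-ca_{ij}$ and preserves the covariances. Thus, with $J=I(\xi)$,

$$\mathbb P(A_i)=\mathbb E\big[\mathbf 1_{\{J=i\}}\exp(-c\eta_i-c^2\sigma_i^2/2)\big].$$

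Summation and Jensen's inequality give

$$\mathbb P\Big(\bigcup_{i\le n}A_i\Big)=\mathbb E\exp(-c\eta_J-c^2\sigma_J^2/2)\ge\exp(-cW-c^2\sigma^2/2).$$

A nonnegative quadratic form satisfies

$$(1-\beta)a(x-x_i)+\beta a(x'-x_i)\ge\beta(1-\beta)a(x-x').$$

Hence (6) implies (4) for all $x,x'\in\{x_1,\dots,x_n\}$ and all $\beta$. The events on which this restricted form of (4) holds decrease with $n$. By density, their intersection is the event in the theorem. To obtain (5), put $x=\hat x$ in (4), divide by $\beta$, and let $\beta\downarrow0$. ■

The proof is a discrete Gaussian version of the sliding paraboloid argument (see Caffarelli and Cabré, 1995, and Gigli, 2023, for a dimension-free use of that argument). For finite $S$, the result is related to the isolation estimates of Beier and Vöcking (2006).

**Corollary 1** *Fix $p$, and let $v$ be a nonzero Gaussian vector. Almost surely, for every local minimum $\hat x$ of (1)–(3) there is $c>0$ such that*

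$$f(x)\ge f(\hat x)+\frac c2\|x-\hat x\|_v^2 \tag{7}$$

*near $\hat x$. Suppose that the feasible set lies in a ball of radius $R$, and that $\varphi(F(\cdot)+z)$ is bounded from below on this set. Then, for $\delta\in(0,1)$, with probability at least $1-2\delta$ every global minimum satisfies (7) for all $x$, with $c=\delta/(R\,\mathbb E\|v\|)$.*

*Proof.* A local minimum minimizes $f$ on some ball from a fixed countable base of $\mathscr X$. Apply Theorem 1, with $\tilde v=v$, to the feasible part of each ball of the base on which the objective has a finite infimum. Then let $c\downarrow0$.

For the second claim, move the center of the ball to the origin. We have $W\le R\,\mathbb E\|v\|$ and $\sigma\le\sqrt{\pi/2}\,R\,\mathbb E\|v\|$. The probability is therefore at least $\exp(-\delta-\pi\delta^2/4)\ge1-2\delta$. ■

In finite dimensions the first claim is a known consequence of Alexandrov's theorem. The next example shows that Theorem 1 is sharp.

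**Example 1** Let $\mathscr X=\ell_2$ and $v=(s_i\gamma_i)$, where $s_i>0$ and $(s_i)\in\ell_2$. Let $a(x)=\sum a_ix_i^2$ with bounded $a_i\ge0$. Take $\psi=0$ and $S=\prod[-r_i,r_i]$, where $r_i\ge0$ and $(r_i)\in\ell_2$. Inequality (5) holds with probability

$$\prod_i\mathbb P\big(|\gamma_i|\ge c\,a_ir_i/s_i\big).$$

A single factor, with $c\to0$ and $c\to\infty$, shows that neither coefficient in the exponent of Theorem 1 can be lowered.

If $(a_i/s_i)\in\ell_2$, the theorem applies with $\tilde v=(a_i\gamma_i/s_i)$. Otherwise, we can choose $(r_i)$ with $\sum a_ir_i/s_i=\infty$, and the product vanishes for all $c>0$. Thus growth in the form $a$ is almost sure for all $S$ and $\psi$ exactly when $(a_i/s_i)\in\ell_2$. In particular, growth in the norm of $\mathscr X$ may fail almost surely.

We now turn to the dual form of Theorem 1, which we shall apply to optimal value functions. Second derivatives of convex functions on spaces with a measure were studied by Bogachev and Goldys (2006). The point below is that, for continuous functions, the remainder is uniform over all Cameron–Martin directions.

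**Theorem 2** *Let $g$ be a Gaussian vector in a separable Banach space $\mathscr W$, and let $\Phi:\mathscr W\to\mathbb R$ be convex and continuous. Almost surely, there are $x\in\partial\Phi(g)$ and a nonnegative quadratic form $m$ of finite trace on $E_g$ such that*

$$\Phi(g+k)=\Phi(g)+\langle x,k\rangle+\tfrac12m(k)+o(|k|^2),\qquad k\in E_g,\ |k|\to0. \tag{8}$$

*Proof.* The space is covered by countably many open balls, on each of which $\Phi$ agrees with a Lipschitz convex function on $\mathscr W$. We may thus assume that $\Phi$ has a Lipschitz constant $\ell$. Taking subgradients at a dense sequence of points, we obtain a countable set $S\subset\mathscr W^*$, bounded by $\ell$, with

$$\Phi=\sup_{x\in S}\big(\langle x,\cdot\rangle-\Phi^*(x)\big).$$

In the notation of (G1), let $E_N$ be the span of $e_1,\dots,e_N$ and let $g_N=\sum_{i>N}\gamma_ie_i$. Condition on $\gamma_1,\dots,\gamma_N$. Apply Theorem 1 in the closed span of $S$, with $v=\tilde v=g_N$ and $\psi(x)=\Phi^*(x)-\langle x,g-g_N\rangle$.

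If $k\in E_g$ is orthogonal to $E_N$, then $\langle x-x',k\rangle\le a(x-x')^{1/2}|k|$. Hence (4), with $\beta=1/2$, gives

$$\Phi(g+k)+\Phi(g-k)-2\Phi(g)\le\sup_{x,x'\in S}\Big[\langle x-x',k\rangle-\frac c4a(x-x')\Big]\le\frac{|k|^2}{c}$$

for all such $k$. The probability of this event is at least

$$\exp\big(-c\ell\,\mathbb E\|g_N\|-c^2\ell^2\,\mathbb E\|g_N\|^2/2\big),$$

which tends to 1 as $N\to\infty$.

Choose $x\in\partial\Phi(g)$ and put $r(k)=\Phi(g+k)-\Phi(g)-\langle x,k\rangle\ge0$. We have shown that, almost surely, for every $\varepsilon>0$ there is $N$ with

$$r(k)\le\varepsilon|k|^2\quad\text{for all } k\perp E_N. \tag{9}$$

By Alexandrov's theorem and (G2), expansion (8) almost surely holds on every $E_N$. This defines a nonnegative form $m$ on $\bigcup_NE_N$. By (9), it is bounded, so it extends to $E_g$. Moreover, $m(k)\le2\varepsilon|k|^2$ for $k\perp E_N$.

Write $k=k_1+k_2$ with $k_1\in E_N$ and $k_2\perp E_N$, and let $\beta=\sqrt\varepsilon<1/2$. Convexity of $r$ and (9) yield

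$$r\big((1-\beta)k_1\big)-\beta|k|^2\le r(k)\le(1-\beta)\,r\Big(\frac{k_1}{1-\beta}\Big)+\beta|k|^2 .$$

Also, $|m(k)-m(k_1)|\le2\sqrt{2\varepsilon\|m\|}\,|k|^2$. The expansion on $E_N$ now gives

$$\limsup_{|k|\to0}\ |r(k)-\tfrac12m(k)|\,/\,|k|^2=O(\sqrt\varepsilon).$$

Since $\varepsilon$ is arbitrary, (8) follows.

Finally, for a Lipschitz convex function $\chi$ on $\mathbb R$, integration by parts gives $\mathbb E\chi''(\gamma_1)\le\mathbb E\gamma_1\chi'(\gamma_1)$, where $\chi''$ is the pointwise second derivative. Applying this in each coordinate, we get

$$\mathbb E\sum_{i\le N}m(e_i)\le\mathbb E\langle x,g-g_N\rangle\le\ell\,\mathbb E\|g\|.$$

Thus the trace of $m$ is almost surely finite. ■

## 3. Optimality conditions. The Hilbert space case

From now on $\mathscr X$ is a Hilbert space, identified with its dual, and $F$ and $H$ are twice continuously Fréchet differentiable. Let $\mathscr M_+(T)$ be the cone of finite nonnegative Borel measures on $T$. For $\mu\in\mathscr M_+(T)$ put $G_\mu(y)=\int_TG(y,t)\,\mu(dt)$.

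**Definition 1** *A feasible point $\hat x$ is* stationary*, with* multiplier *$(\zeta,\lambda,\mu)$, if $\mu\in\mathscr M_+(T)$, $\zeta\in\partial\varphi(F(\hat x)+z)$, $\lambda\in\partial G_\mu(H(\hat x)+y)$, and*

$$v\in F'(\hat x)^*\zeta+H'(\hat x)^*\lambda+N_{X_0}(\hat x),\qquad G_\mu(H(\hat x)+y)=\int_Tb\,d\mu. \tag{10}$$

These are the conditions of Dentcheva and Ruszczyński (2007, Theorem 4). Following them, we form the *convex model* at $\hat x$ by replacing $F$ and $H$ in (1)–(3) with their linearizations. We write $f^{\rm c}$ for the resulting counterpart of $f$. Their differential constraint qualification is equivalent to the existence of $x_S\in X_0$ with

$$G\big(H(\hat x)+y+H'(\hat x)(x_S-\hat x),t\big)<b(t)\quad\text{for all }t\in T. \tag{11}$$

The following standard argument links (11) to uniqueness of multipliers.

**Lemma 1** *If all multipliers of a stationary point $\hat x$ have the same measure $\mu$, then (11) holds for some $x_S\in X_0$. If also $\dim\mathscr X=n$, then $\mu$ is supported on at most $n$ points.*

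*Proof.* Suppose that (11) fails. Separation in $\mathscr C(T)$ gives a probability measure $\mu_0$ with

$$G_{\mu_0}\big(H(\hat x)+y+H'(\hat x)(x-\hat x)\big)\ge\int_T b\,d\mu_0,\qquad x\in X_0 .$$

Equality holds at the feasible point $\hat x$. Hence there is $\lambda_0\in\partial G_{\mu_0}(H(\hat x)+y)$ with $-H'(\hat x)^*\lambda_0\in N_{X_0}(\hat x)$. Then $(\zeta,\lambda+\lambda_0,\mu+\mu_0)$ is a multiplier, a contradiction.

If the support of $\mu$ has more than $n$ points, write $\mu$ as a sum of $n+1$ nonzero, mutually singular measures $\mu_i$. By the sum rule, $\lambda=\sum\lambda_i$ with $\lambda_i\in\partial G_{\mu_i}(H(\hat x)+y)$. There are $c_i\in[-1,1]$, not all zero, with $\sum c_iH'(\hat x)^*\lambda_i=0$. Multiplying $\lambda_i$ and $\mu_i$ by $1+c_i$ produces a multiplier with a different measure. ■

**Definition 2** *The* Gårding condition *holds if for every $x\in X_0$ and $r>0$ there are $\alpha>0$ and a compact operator $K$ on $\mathscr X$ such that*

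$$\langle\zeta,F''(x)(h,h)\rangle+\langle\lambda,H''(x)(h,h)\rangle\ge\alpha\|h\|^2-\|Kh\|^2,\qquad h\in\mathscr X,$$

*for all $\zeta\in\partial\varphi(\mathscr Z)$ with $\|\zeta\|\le r$, and all $\lambda\in\partial G_\mu(\mathscr Y)$ with $\mu\in\mathscr M_+(T)$, $\mu(T)\le r$.*

This is a uniform version of the usual Legendre form assumption. It always holds if $\dim\mathscr X<\infty$.

It also holds for an objective $\nu\|x\|^2+\varphi_1(F_1(x))$ with $\nu>0$, provided that $F_1''(x)(h_j,h_j)$ and $H''(x)(h_j,h_j)$ tend to zero in norm whenever $h_j\rightharpoonup0$. Indeed, let $\Pi_N$ be the projections associated with an orthonormal basis. An argument by contradiction shows that, for each $\varepsilon>0$, both second derivatives are bounded by $\varepsilon\|h\|^2+N\|\Pi_Nh\|^2$ for some $N$. This is the typical situation in optimal control with a quadratic control cost.

We next localize the problem. Put $A(x)=(F(x),H(x),0)\in\mathscr P$. For $r\in\{1,2,\dots,\infty\}$ define the convex function

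$$\Psi_r(z,y,b)=\varphi(z)+\sup\Big\{G_\mu(y)-\int_Tb\,d\mu:\ \mu\in\mathscr M_+(T),\ \mu(T)\le r\Big\}.$$

For finite $r$, the supremum is $r$ times the largest constraint violation.

The subgradients of $\Psi_r$ are the triples $\xi=(\zeta,\lambda,-\mu)$ such that $\zeta\in\partial\varphi(z)$, $\mu$ attains the supremum, and $\lambda\in\partial G_\mu(y)$. Sufficiency is immediate. For necessity, vary $z$ alone, then $b$ alone, and then replace $(y,b)$ by $(y',b+G(y',\cdot)-G(y,\cdot))$.

We call $x\in X_0$ *$r$-critical* for $(v,p)$, with multiplier $\xi$, if

$$\xi\in\partial\Psi_r(A(x)+p),\qquad v\in A'(x)^*\xi+N_{X_0}(x).$$

A feasible point is $r$-critical exactly when it is stationary with $\mu(T)\le r$. An $r$-critical point with $\mu(T)<r$ is feasible.

Let $r$ be finite and let $j$ be a differentiable function. A local minimum $x$ of $\Psi_r(A(\cdot)+p)+j$ on $X_0$ is $r$-critical for $(-\nabla j(x),p)$. Indeed, it minimizes the convex function obtained by linearizing $A$ and $j$, and the convex sum and chain rules apply.

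Assume now the Gårding condition, and let $v$ be a nondegenerate Gaussian vector in $\mathscr X$. Fix a finite $r$ and a point $(x_0,p_0)\in X_0\times\mathscr P$. Since $K$ is compact and $E_v$ is dense, $\|K(I-\Pi)\|$ can be made arbitrarily small by taking for $\Pi$ the orthogonal projection onto a finite dimensional subspace $L\subset E_v$.

The function $\varphi$ is locally Lipschitz, $\|\lambda\|\le\varkappa r$, and $A''$ is continuous. We can therefore find constants $\alpha,\rho>0$, a closed ball $B$ around $x_0$, and a neighborhood $O=O_{\mathscr Z}\times\mathscr Y\times\mathscr C(T)$ of $p_0$, with $O_{\mathscr Z}$ an open ball, such that:

* $\varphi$ is Lipschitz on an open ball containing $F(B)+O_{\mathscr Z}$;
* the function $\langle\xi,A(\cdot)\rangle+\frac\rho2\|\Pi\cdot\|^2-\frac\alpha2\|\cdot\|^2$ is convex on $B$ for every $\xi\in\partial\Psi_r(A(B)+O)$.

We call these data a *chart*. For each finite $r$, we fix countably many charts whose sets $\operatorname{int}B\times O$ cover $X_0\times\mathscr P$.

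In a chart, for $p\in O$, define

$$\theta(x,p)=\Psi_r(A(x)+p)+\frac\rho2\|\Pi x\|^2\quad\text{if }x\in B\cap X_0,$$

and $\theta(x,p)=+\infty$ otherwise. The subgradient inequality for $\Psi_r$ represents $\theta(x,p)-\frac\alpha2\|x\|^2$ as a pointwise maximum of jointly convex functions. Hence this function is jointly convex.

If $x\in B$ is $r$-critical for $(v,p)$ with multiplier $\xi$, and $w=v+\rho\Pi x$, the same inequality gives

$$\theta(x',p')\ge\theta(x,p)+\langle w,x'-x\rangle+\langle\xi,p'-p\rangle+\frac\alpha2\|x'-x\|^2 \tag{12}$$

for all $x'\in\mathscr X$ and $p'\in O$. Put

$$\Theta(w,p)=\min_x\,[\theta(x,p)-\langle w,x\rangle],$$

and let $R(w,p)$ be the unique minimizer. The function $\Theta$ is convex and Lipschitz in $p$. It is concave in $w$, with gradient $-R(w,p)$. By strong convexity, $R$ is jointly continuous and has the Lipschitz constant $1/\alpha$ in $w$.

By (12), an $r$-critical point $x\in B$ satisfies $x=R(v+\rho\Pi x,p)$. Conversely, if $x=R(w,p)$ lies in $\operatorname{int}B$, it is $r$-critical for $(w-\rho\Pi x,p)$. For $\kappa\in\mathscr C(T)$, we abbreviate $(z,y,b+\kappa)$ to $p+\kappa$.

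Part (a) of the next lemma adapts the calmness argument of Clarke (1976). The other parts use Lipschitz parametrizations, as Rockafellar (1985), Fu (1989), and Drusvyatskiy and Lewis (2011) do in finite dimensions, together with a reduction in the spirit of Smale (1965).

**Lemma 2** *Assume the Gårding condition. Let $v,z,y,b$ be independent Gaussian vectors, with $v$ and $b$ nondegenerate. Almost surely:*

*(a) Every local minimum of (1)–(3) is stationary.*

*(b) For every chart with $p\in O$ and every $r$-critical point $x\in B$, all multipliers $\xi$ of $x$ agree on $E_p=E_z\times E_y\times E_b$.*

*(c) For every such chart and point, $R(\cdot,p)$ has a Gâteaux derivative $M$ at $w=v+\rho\Pi x$, the operator $I-\rho\Pi M$ is invertible on $L$, and*

$$\Theta(w,p+\kappa)+\Theta(w,p-\kappa)-2\Theta(w,p)=O(|\kappa|^2),\qquad\kappa\in E_b,\ |\kappa|\to0. \tag{13}$$

*Proof.* (a) Choose $\kappa_0\in E_b$ with $\kappa_0\ge1$ on $T$. For a ball $U$ from a countable base of $\mathscr X$, let $V(v,p)=\inf_Uf$. The sets $\{V<c\}$ are projections of Borel sets, so $V$ is universally measurable.

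The function $s\mapsto V(v,p+s\kappa_0)$ is nonincreasing. It has a finite derivative at almost every point where it is finite. By (G2), the set on which $V(v,p)$ is finite and

$$\liminf_{j\to\infty}2^j\big[V(v,p+2^{-j}\kappa_0)-V(v,p)\big]=-\infty$$

is null. Discard these sets for all $U$.

A local minimum $\hat x$ minimizes $f$ on some $U$. By monotonicity, there is an integer $r$ with $V(v,p+s\kappa_0)\ge f(\hat x)-rs$ for small $s\ge0$. A point of $X_0$ with largest constraint violation $s$ is feasible for $p+s\kappa_0$. Hence $\hat x$ is a local minimum of $\Psi_r(A(\cdot)+p)-\langle v,\cdot\rangle$ on $X_0$. It is $r$-critical and feasible, and so it is stationary.

(b) Fix a chart and a nonzero $e\in E_p$. Let $N$ be the set of $(v,p)\in\mathscr X\times O$ for which the function $(x,s)\mapsto\theta(x,p+se)$ has, at some point $(x,0)$, two different subgradients of the form $(v+\rho\Pi x,\eta)$. This set is a projection of a Borel set. By (12) and separability of $E_p$, it suffices to show that $N$ is null.

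Fix $(v_0,p_0)$. Consider all pairs

$$\big((\Pi x,s),(\Pi w,\eta)\big)\in(L\times\mathbb R)^2,$$

where $w\in v_0+L$ and $(w,\eta)$ is a subgradient of $(x,s)\mapsto\theta(x,p_0+se)$ at $(x,s)$. Differences of the vectors $w$ lie in $L$, so these pairs form a monotone set. Each pair is therefore a Lipschitz function of the sum of its two components; this is Minty's parametrization.

Consequently, $(\Pi w-\rho\Pi x,s)$ is a Lipschitz function of that sum, and it extends to a Lipschitz mapping of $L\times\mathbb R$ into itself. If $(v,p_0+se)\in N$ and $v\in v_0+L$, its fiber over $(\Pi v,s)$ contains a segment. By the area formula, $N$ meets $(v_0,p_0)+L\times\mathbb Re$ in a Lebesgue null set. Now apply (G2).

(c) Fix a chart. Let $N_0$ be the set of $(w,p)\in\mathscr X\times O$ where $R(\cdot,p)$ is not Gâteaux differentiable or (13) fails. It is Borel, because both properties can be tested on countably many increments. Apply (G3) for fixed $p$, and Theorem 2 to $b\mapsto\Theta(w,(z,y,b))$ for fixed $(w,z,y)$. By Fubini's theorem, $N_0$ is null for the law of $(v,p)$.

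Let $N_1$ be the Borel set of the remaining points at which $I-\rho\Pi M$ is singular on $L$. The continuous mapping

$$\Gamma(w,p)=\big(w-\rho\Pi R(w,p),\,p\big)$$

sends each translate of $L\times\{0\}$ into itself and is Lipschitz there. Its Jacobian on the translate vanishes at the points of $N_1$. By (G2), almost every translate meets $N_0$ in a null set. The area formula and (G2) show that $\Gamma(N_0\cup N_1)$ is null. Since $\Gamma(v+\rho\Pi x,p)=(v,p)$ for every $r$-critical $x\in B$, the claim follows. ■

The second order conditions will be stated through the second subderivative of $f$ at a stationary point $\hat x$:

$$D(h)=\liminf_{\tau\downarrow0,\ h'\to h}\frac{f(\hat x+\tau h')-f(\hat x)}{\tau^2/2}. \tag{14}$$

It is lower semicontinuous, and $D\ge0$ is necessary for a local minimum. We call $D$ a *quadratic form* if it equals $+\infty$ outside a linear subspace and is given there by a symmetric bilinear form $D(\cdot,\cdot)$. The form is *nondegenerate* if $D(h,\cdot)=0$ implies $h=0$.

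**Theorem 3** *Let $\mathscr X$ be a Hilbert space, let $F$ and $H$ be of class $C^2$, and assume the Gårding condition. Let $v,z,y,b$ be independent Gaussian vectors, with $v$ and $b$ nondegenerate; $z$ and $y$ may be zero. Almost surely, every local minimum of (1)–(3) is stationary, and every stationary point $\hat x$ has the following properties.*

*(i) Condition (11) holds and the measure $\mu$ is unique. If $\dim\mathscr X=n$, it is supported on at most $n$ points. The component $\zeta$ is unique if $z$ is nondegenerate, and $\lambda$ is unique if $y$ is nondegenerate.*

*(ii) There are a constant $C$ and a neighborhood $U$ of $\hat x$ with the following property. If $v'\in\mathscr X$, $\kappa\in E_b$, and $\delta=\|v'-v\|+|\kappa|$ is small enough, the problem with parameters $(v',p+\kappa)$ has a stationary point in $U$. Every such point $x'$, with any of its multiplier measures $\mu'$, satisfies*

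$$\|x'-\hat x\|+\|\mu'-\mu\|_b\le C\delta. \tag{15}$$

*In particular, $\hat x$ is an isolated stationary point.*

*(iii) $D$ is a nondegenerate quadratic form.*

*(iv) The point $\hat x$ is a local minimum if and only if $D\ge0$. In that case there is $c>0$ with $f(x)\ge f(\hat x)+c\|x-\hat x\|^2$ near $\hat x$.*

*Proof.* Fix $(v,p)$ for which the conclusions of Lemma 2 hold, and a stationary point $\hat x$. Any two of its multipliers have $\mu(T)\le r$ for some finite $r$. Thus (i) follows from Lemmas 2(b) and 1.

*Step 1: choice of a chart.* For $x$ near $\hat x$ and $b'$ near $b$, inequality (11) remains true with $(x,b')$ in place of $(\hat x,b)$, with a uniform margin $\delta_0>0$. Let such an $x$ be $r$-critical, for any $r$, with parameters $(v',z,y,b')$, where $v'$ is near $v$. Let $(\zeta',\lambda',-\mu')$ be its multiplier.

Since $\mu'$ attains the supremum in $\Psi_r$, we have $G_{\mu'}(H(x)+y)\ge\int_T b'\,d\mu'$. The subgradient inequality for $G_{\mu'}$ then gives

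$$0\le\big\langle F'(x)^*\zeta'+H'(x)^*\lambda'-v',\,x_S-x\big\rangle\le C_0-\delta_0\,\mu'(T),$$

with $C_0$ independent of $r$. Fix an integer $r>C_0/\delta_0$. Near $(\hat x,v,b)$, the $r$-critical points and the stationary points coincide, and so do their multipliers.

Take a chart for this $r$ with $\hat x\in\operatorname{int}B$ and $p\in O$. Let $w$ and $M$ be as in Lemma 2(c).

*Step 2: proof of (ii).* Minimizing (12) over $x'$ shows that $-\mu$ is a subgradient of $\Theta(w,\cdot)$ with respect to $b$. Inequality (12) at $x'=R(w,p+\kappa)$, together with (13), gives

$$\frac\alpha2\|R(w,p+\kappa)-\hat x\|^2\le\Theta(w,p+\kappa)-\Theta(w,p)+\int_T\kappa\,d\mu=O(|\kappa|^2). \tag{16}$$

The gradient of $\Theta$ in $w$ is $-R$, which is Lipschitz in $w$. Hence, for $d\in\mathscr X$,

$$\varrho(d,\kappa):=\Theta(w+d,p+\kappa)-\Theta(w,p)+\langle d,\hat x\rangle+\int_T\kappa\,d\mu=O(\|d\|^2+|\kappa|^2).$$

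Put $s=\|d\|+|\kappa|$. The convex function $\varrho(d,\cdot)$ is $O(s^2)$ on the ball of radius $3s$ in $E_b$. It therefore has a Lipschitz constant $O(s)$ on the ball of radius $2s$. This has two consequences.

First, every subgradient $-\mu'$ of $\Theta(w+d,\cdot)$ with respect to $b$, at $p+\kappa$, satisfies

$$\|\mu'-\mu\|_b=O(s). \tag{17}$$

Second, joint convexity of $\theta-\frac\alpha2\|x\|^2$, applied at a midpoint, yields

$$\frac\alpha8\|R(w+d,p+\kappa)-R(w+d,p)\|^2\le\frac{\varrho(d,\kappa)+\varrho(d,0)}2-\varrho(d,\kappa/2)=O(s|\kappa|). \tag{18}$$

By Step 1, the stationary points near $\hat x$ for $(v',p+\kappa)$ are the points $x'=R(w+d,p+\kappa)$, where $d=v'-v+k$ and $k\in L$ is a small solution of

$$k=\rho\Pi\big[R(w+v'-v+k,\,p+\kappa)-\hat x\big]. \tag{19}$$

On the finite dimensional space $L$, the Gâteaux derivative of the Lipschitz mapping $R(w+\cdot,p)$ is a Fréchet derivative. By (18), the bracket in (19) equals

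$$Mk+o(\|k\|)+O\big(\sqrt{(\|k\|+\delta)\delta}\,\big).$$

Since $I-\rho\Pi M$ is invertible on $L$, equation (19) can be written as $k=J(k)$. Here $J$ is continuous, and $\|J(k)\|\le\frac12\|k\|+C_1\delta$ for small $k$ and $\delta$.

Every small solution thus satisfies $\|k\|\le2C_1\delta$. By Brouwer's theorem, this ball contains a solution. For these solutions $s=O(\delta)$. Now (16) and the Lipschitz continuity of $R$ in $w$ give $\|x'-\hat x\|=O(\delta)$. By (12), estimate (17) applies to every multiplier measure of $x'$. This proves (15).

*Step 3: proof of (iii).* We suppress $p$. The operator $M$ is the derivative of the gradient of a convex function. It is nonnegative, and it is symmetric, as one sees on two-dimensional subspaces. Define

$$Q(h)=\sup_{k\in\mathscr X}\,[2\langle k,h\rangle-\langle Mk,k\rangle].$$

This is the quadratic form on the range of $M^{1/2}$ given by $Q(M^{1/2}g)=\|g\|^2$ for $g\perp\ker M$. Its bilinear form satisfies $Q(h,Mk)=\langle h,k\rangle$. Every $h$ in its domain is a limit of vectors $Mk_j$ with $Q(Mk_j)\to Q(h)$.

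Put

$$\Delta_\tau(h)=\frac{\theta(\hat x+\tau h)-\theta(\hat x)-\tau\langle w,h\rangle}{\tau^2/2}.$$

If $\hat x+\tau h\in B$, then

$$\frac{f(\hat x+\tau h)-f(\hat x)}{\tau^2/2}\ge\Delta_\tau(h)-\rho\|\Pi h\|^2, \tag{20}$$

with equality when $\hat x+\tau h$ is feasible. For fixed $k\in\mathscr X$ we have

$$\Theta(w+\tau k)=\Theta(w)-\tau\langle k,\hat x\rangle-\frac{\tau^2}2\langle Mk,k\rangle+o(\tau^2).$$

The definition of $\Theta$ therefore gives, uniformly in $h$,

$$\Delta_\tau(h)\ge2\langle k,h\rangle-\langle Mk,k\rangle+o(1). \tag{21}$$

Equality holds at $h_\tau=(R(w+\tau k)-\hat x)/\tau$. It follows from (21) that

$$\liminf_j\Delta_{\tau_j}(h_j)\ge Q(h)\quad\text{whenever }\tau_j\downarrow0,\ h_j\rightharpoonup h. \tag{22}$$

Hence $D\ge Q-\rho\|\Pi\cdot\|^2$.

On the other hand, $h_\tau\to Mk$ and $\Delta_\tau(h_\tau)\to Q(Mk)$. The points $R(w+\tau k)$ are $r$-critical for linear perturbations tending to $v$. By Step 1, they are feasible for small $\tau$. Thus $D\le Q-\rho\|\Pi\cdot\|^2$ on the range of $M$. By lower semicontinuity of $D$, we conclude that

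$$D(h)=Q(h)-\rho\|\Pi h\|^2,\qquad h\in\mathscr X.$$

Suppose that $D(h,\cdot)=0$. Testing with the vectors $Mk$ gives $h=\rho M\Pi h$. Then $(I-\rho\Pi M)\Pi h=0$, so $\Pi h=0$ and $h=0$.

*Step 4: proof of (iv).* It remains to derive quadratic growth from $D\ge0$. By (iii) and the Cauchy–Schwarz inequality, $D(h)>0$ for all $h\ne0$.

If quadratic growth fails, there are $\tau_j\downarrow0$ and unit vectors $h_j\rightharpoonup h$ with $f(\hat x+\tau_jh_j)-f(\hat x)\le o(\tau_j^2)$. Since $\Pi h_j\to\Pi h$, inequality (20) gives

$$\limsup_j\Delta_{\tau_j}(h_j)\le\rho\|\Pi h\|^2 .$$

By (22), $D(h)\le0$, so $h=0$ and the right hand side is zero. However, (12) gives $\Delta_{\tau_j}(h_j)\ge\alpha$, a contradiction. ■

We now express $D$ through the multiplier. Let $q$ be defined by (14) with the convex model $f^{\rm c}$ in place of $f$. This *curvature term* is nonnegative and involves no second derivatives of $F$ or $H$. For a polyhedral model, it is the indicator function of the critical cone. The next formula is related to the general one of Ioffe (1991); we give a direct proof.

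**Theorem 4** *Let $F$ and $H$ be of class $C^2$. If a stationary point $\hat x$ has a unique multiplier $(\zeta,\lambda,\mu)$, then*

$$D(h)=\langle\zeta,F''(\hat x)(h,h)\rangle+\langle\lambda,H''(\hat x)(h,h)\rangle+q(h),\qquad h\in\mathscr X. \tag{23}$$

*Proof.* Let $\xi=(\zeta,\lambda,-\mu)$ and $\hat e=A(\hat x)+p$. For $d\in X_0-\hat x$ and $e\in\mathscr P$ put

$$m(d,e)=\Psi_\infty(\hat e+A'(\hat x)d+e)-\Psi_\infty(\hat e)-\langle v,d\rangle,$$

and let $m=+\infty$ for other $d$. The function $V(e)=\inf_dm(d,e)$ is convex, $V(0)=0$, and $V\ge\langle\xi,\cdot\rangle$. Substituting $e'=A'(\hat x)d+e$ in the subgradient inequality shows that $\partial V(0)$ is the set of multipliers, that is, $\{\xi\}$.

By Lemma 1, $m(x_S-\hat x,\cdot)$ is bounded from above near 0. Hence $V$ is continuous at 0 and has the Gâteaux derivative $\xi$ there.

Fix $e\in\mathscr P$ and $\varepsilon>0$. There are $s_1>0$ and $d_1$ with $m(d_1,s_1e)\le s_1(\langle\xi,e\rangle+\varepsilon/2)$. Take convex combinations of $(d_1,s_1e)$ with the points $(x_S-\hat x,e'')$, where $e''$ is near 0, giving the latter a small fixed weight. We obtain $s>0$ and $d_0$ such that

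$$m(d_0,se')\le s(\langle\xi,e\rangle+\varepsilon)\quad\text{for all $e'$ near $e$}. \tag{24}$$

Let $\tau_j\downarrow0$, $h_j\to h$, and $c_j\to c$ in $\mathscr P$. Put $\beta_j=\tau_j^2/(2s)$ and $h_j^*=(1-\beta_j)h_j+\beta_jd_0/\tau_j$, so that $h_j^*\to h$. For any sequence $c_j^*\to c+e$, apply convexity of $m$ and (24) with $e'=c_j^*-(1-\beta_j)c_j$. For large $j$ we get

$$\frac{m(\tau_jh_j^*,\tau_j^2c_j^*/2)}{\tau_j^2/2}\le(1-\beta_j)\frac{m(\tau_jh_j,\tau_j^2c_j/2)}{\tau_j^2/2}+\langle\xi,e\rangle+\varepsilon. \tag{25}$$

Write $\bar c=A''(\hat x)(h,h)$. We have

$$f^{\rm c}(\hat x+\tau h')-f^{\rm c}(\hat x)=m(\tau h',0),\qquad f(\hat x+\tau h')-f(\hat x)=m(\tau h',\tau^2c'/2),$$

where, by Taylor's formula, $c'\to\bar c$ as $\tau\downarrow0$ and $h'\to h$.

With $c_j=0$ and $e=\bar c$, inequality (25) gives $D(h)\le q(h)+\langle\xi,\bar c\rangle+\varepsilon$. With $c=\bar c$, $e=-\bar c$ and $c_j^*=0$, it gives $q(h)\le D(h)-\langle\xi,\bar c\rangle+\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ■

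Theorems 3 and 4 together give conditions that are both necessary and sufficient.

**Corollary 2** *Assume the conditions of Theorem 3, with $z$ and $y$ also nondegenerate. Almost surely, a point $\hat x$ is a local minimum of (1)–(3) if and only if it is stationary and its unique multiplier satisfies*

$$\langle\zeta,F''(\hat x)(h,h)\rangle+\langle\lambda,H''(\hat x)(h,h)\rangle+q(h)\ge0\quad\text{for all }h\in\mathscr X.$$

*At every stationary point, $q$ is a quadratic form.*

**Example 2** The Gårding condition cannot be dropped. Take $\mathscr X$ and $v$ from Example 1. Let $X_0=\prod[-s_i,s_i]$, $\varphi(F(x))=-\frac12\|x\|^2$, $G\equiv-1$, and $z=y=0$. With positive probability, constraint (2) is inactive.

The set $I=\{i:|\gamma_i|<1\}$ is almost surely infinite. Put $\hat x_i=-s_i\operatorname{sign}\gamma_i$ for $i\in I$, and $\hat x_i=s_i\operatorname{sign}\gamma_i$ otherwise. On $X_0$, the linear part of the objective at $\hat x$ has the form $\sum c_i|x_i-\hat x_i|$ with all $c_i>0$. Hence $\hat x$ is stationary, $D(0)=0$, and $D(h)=+\infty$ for $h\ne0$.

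Yet changing the sign of $\hat x_i$, for any $i\in I$, lowers the objective and moves the point by $2s_i\to0$. So $\hat x$ is not a local minimum.

## 4. Application to problems with a stochastic dominance constraint

Let $\mathscr Y=\mathscr L_1(\Omega,\mathscr F,P)$ be separable, let $T=[t_0,t_1]$, and let $Y_0\in\mathscr Y$ be a benchmark outcome. We take $z=y=0$ and consider the problem

$$\min\ \varphi(F(x))-\langle v,x\rangle \tag{26}$$

$$\text{s.t. }\int_\Omega(t-H(x))_+\,dP\le\int_\Omega(t-Y_0)_+\,dP+b(t),\quad t\in T, \tag{27}$$

$$x\in X_0. \tag{28}$$

The perturbations $v$ and $b$ are drawn once, on a probability space separate from $\Omega$.

The formula $u(s)=-\int_T(t-s)_+\,\mu(dt)$ identifies $\mathscr M_+(T)$ with the cone $\mathscr U$ of concave nondecreasing functions that vanish on $[t_1,\infty)$ and are affine on $(-\infty,t_0]$. We have $u'(t)=\mu([t,t_1])$ for almost all $t\in T$, and

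$$G_\mu(Y)=\int_\Omega[u(Y_0)-u(Y)]\,dP$$

(see Dentcheva and Ruszczyński, 2007, Section 4). The subgradients of $G_\mu$ at $Y$ are the functions $-\vartheta$, where $\vartheta$ is a measurable selection of the superdifferential $\partial u(Y)$. Conditions (10) become

$$v\in F'(\hat x)^*\zeta-H'(\hat x)^*\vartheta+N_{X_0}(\hat x),\qquad\int_\Omega[u(Y_0)-u(H(\hat x))]\,dP=\int_Tb\,d\mu, \tag{29}$$

with $\zeta\in\partial\varphi(F(\hat x))$ and $\vartheta\in\partial u(H(\hat x))$ $P$-almost everywhere.

Any nondegenerate $b$ may be used in Theorem 3. The norms in (15) are especially simple for

$$b(t)=\varepsilon\big(\gamma_0+\mathcal B(t-t_0)\big),\qquad\varepsilon>0, \tag{30}$$

where $\mathcal B$ is a Brownian motion and $\gamma_0$ is an independent standard normal variable. For another benchmark $Y_1$, define

$$d(Y_1,Y_0)=\Big|\int_\Omega[(t_0-Y_1)_+-(t_0-Y_0)_+]\,dP\Big|+\Big(\int_T\big[P(Y_1\le t)-P(Y_0\le t)\big]^2dt\Big)^{1/2}.$$

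**Theorem 5** *Let $\mathscr X$ be a Hilbert space, let $F$ and $H$ be of class $C^2$, and assume the Gårding condition. Let $v$ be a nondegenerate Gaussian vector independent of (30). Almost surely, every local minimum of (26)–(28) is stationary and has quadratic growth in norm, and every stationary point $\hat x$ has the following properties.*

*(i) Exactly one utility function $\hat u\in\mathscr U$ satisfies (29). If $\dim\mathscr X=n$, it is piecewise linear with at most $n$ kinks.*

*(ii) There are a constant $C$ and a neighborhood $U$ of $\hat x$ such that, for small $d(Y_1,Y_0)$, the problem with benchmark $Y_1$ has a stationary point in $U$. Every such point $x$, with any of its utility functions $u$, satisfies*

$$\|x-\hat x\|+\|u'-\hat u'\|_{\mathscr L_2(T)}\le C\,d(Y_1,Y_0).$$

*(iii) Suppose that $\varphi$ is Gâteaux differentiable at $F(\hat x)$ and the law of $H(\hat x)$ has no atoms in $T$. Then $\hat x$ is a local minimum if and only if, for all $h\in\mathscr X$,*

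$$\big\langle\varphi'(F(\hat x)),F''(\hat x)(h,h)\big\rangle-\int_\Omega\hat u'(H(\hat x))\,H''(\hat x)(h,h)\,dP+q(h)\ge0 .$$

*Proof.* The Cameron–Martin space of (30) consists of the absolutely continuous functions with square integrable derivative. It is dense in $\mathscr C(T)$, so Theorem 3 applies. This gives the statement about local minima and (i).

For $\kappa\in E_b$ and a signed measure $\nu$ on $T$ we have

$$|\kappa|^2=\varepsilon^{-2}\Big(\kappa(t_0)^2+\int_T\kappa'(t)^2dt\Big),\qquad\|\nu\|_b^2=\varepsilon^2\Big(\nu(T)^2+\int_T\nu([t,t_1])^2dt\Big).$$

Replacing $Y_0$ by $Y_1$ amounts to adding to $b$ the function

$$\kappa(t)=\int_\Omega[(t-Y_1)_+-(t-Y_0)_+]\,dP.$$

Its derivative is $P(Y_1\le t)-P(Y_0\le t)$ almost everywhere, so $|\kappa|\le d(Y_1,Y_0)/\varepsilon$. Thus (ii) follows from (15).

Under the assumptions of (iii), $\zeta$ is unique. The function $\hat u$ is differentiable outside a countable subset of $T$, so $\vartheta=\hat u'(H(\hat x))$ is unique as well. The claim follows from Theorems 3(iv) and 4. ■

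For $\mathscr X=\mathbb R^n$ the Gårding condition is automatic. In that case, the quadratic growth and statements (i) and (ii) hold for all $C^2$ mappings $F$ and $H$, whatever the distributions of the outcomes and the benchmark.
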